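\documentclass[12pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\cav}{cav}

\title{A Game of Several Random Variables:\\ The Laws of the Maximum Form a Convex Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the game of Hulko and Whitmeyer, each player chooses one random variable on $[0,1]$ with a given mean, and the highest realization wins. We let each player own several independent variables. Her strategy set is then not convex, but we show that mixing is still useless. For any $\mu_1,\dots,\mu_k>0$, the laws of the maximum of independent nonnegative variables with means at most $\mu_1,\dots,\mu_k$ form a convex set, described by explicit linear inequalities. Every such law is produced by a \emph{ladder}, in which the nonzero values of the variables occupy successive intervals and the variable with the largest mean bound is at the bottom. Consequently the game has a pure equilibrium for all portfolios of means. For identical portfolios, with ties split evenly among players, we construct the symmetric equilibrium and prove that its distribution of each player's best draw is unique. If $N$ variables of mean $\mu$ are divided equally among two or more players, then having fewer players raises the expected winning draw when $\mu\le 1/N$, and lowers it when $\mu$ is near $1$.
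\end{abstract}

\noindent\textbf{\textit{JEL Classifications:}} C72; D82; D83

\section{Introduction}

Suppose that $n$ firms compete for one customer, and that each firm runs several production lines. Technology fixes the average quality of each line, but the firm decides how erratic the line will be. The lines operate independently. The customer examines one item from every line and buys the best, and a firm does not care which of its lines makes the sale. Should the firm run similar lines in the same way? Which line should take the greatest risk? And should it keep its rivals guessing, by secretly tossing a coin between two plans for the whole factory?

With one line per firm this is the game of Hulko and Whitmeyer \cite{HW}. They settle the last question with a short remark: a lottery over distributions is a distribution, so mixed strategies are pure strategies. With two lines that argument fails. A coin that chooses between two plans correlates the lines, and no pure strategy can do so. We ask whether the conclusion of the remark survives anyway, and what the equilibrium becomes.

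It does survive. Let $\mu_1\ge\dots\ge\mu_k>0$. Our main result, Theorem \ref{main}, says that a nonnegative random variable $M$ is distributed as the maximum of independent nonnegative variables with means at most $\mu_1,\dots,\mu_k$ if and only if
\begin{equation}\label{star}
\E\,\min_{1\le j\le k}\Big\{\beta_jM+\sum_{i<j}\beta_i\mu_i\Big\}\;\le\;\sum_{i=1}^k\beta_i\mu_i
\qquad\text{for all }\beta_1,\dots,\beta_k\ge0 .
\end{equation}
These conditions are linear in the law of $M$, so they are preserved by mixing. Moreover, every such law can be produced by giving each variable its own interval of nonzero values, in a fixed order. The first variable takes the lowest interval, and the last one takes the long shot.

We then solve the game in which all players have the means $\mu_1,\dots,\mu_k$. Put $t_j=n(\mu_1+\dots+\mu_j)$. If $t_k\le1$, the $j$th variable is either zero or spread over $[t_{j-1},t_j]$, and this is the only symmetric pure equilibrium, up to relabeling equal means. If $t_k>1$, the ladder is cut short, and the variables for which there is no room are placed on $\{0,1\}$. In both cases all symmetric equilibria have the same distribution of a player's best draw (Theorem \ref{sym}). For equal means and equal-sized firms, we show that mergers that stop short of monopoly help the customer when the mean is low and hurt her when it is near $1$ (Theorem \ref{merge}). Finally, a pure equilibrium exists however the variables are divided among the players (Theorem \ref{exist}).

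\subsection{Applications and Earlier Work}

As in \cite{HW}, the model can be read as one of persuasion. Each product is good or bad, independently of the others, and $\mu_j$ is the prior probability that product $j$ is good. The firm chooses a separate test for each product, and the random variable is the resulting posterior \cite{KG}. A school with several graduates competing for one job, or a drug company running separate trials of several compounds, has this problem. Theorem \ref{main} describes, up to free disposal, all distributions of the most favorable posterior that such a sender can generate. Corollary \ref{itercav} shows that if her payoff is nondecreasing in that posterior, her value is found by concavifying $k$ times in succession.

The game with one variable per player is well understood. Without a cap it goes back to Bell and Cover \cite{BC} and Myerson \cite{My}; see also Hart \cite{Hart}. For the version on $[0,1]$ see \cite{HW}, Boleslavsky and Cotton \cite{BoCo}, and Au and Kawai \cite{AK}. Liu, Ni, Shen, Wang and Zhang \cite{Liu} treat many players with unequal means and no cap. In these papers a player enters one draw in each contest, and convexity is automatic. Our Theorem \ref{sym} reduces to the equilibrium theorems of \cite{HW} when $k=1$.

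A player with several independent variables is a team whose members cannot correlate, in the sense of von Stengel and Koller \cite{vSK}. A zero-sum game between two such teams need not have a value, and Schulman and Vazirani \cite{SV} study how large the gap can be. Here the gap is zero. Groups represented by their best member also appear in the all-pay auction of Barbieri, Malueg and Topolyan \cite{BMT}, where members bear their own costs and free riding is central.

On the probabilistic side, Hoeffding \cite{Hoe} showed that extremal problems for independent variables with given means reduce to two-point distributions. Much of the later work concerns the sum, notably Samuels' conjecture \cite{Sam}, recently proved by Ling \cite{Ling}. We use the device of passing to two-point variables, sorting them by their upper values and proceeding recursively. Strack and Westermann \cite{SW} use this device for sums. For the maximum we add an exchange inequality that identifies the best order, and a converse showing that the resulting bounds describe all attainable laws. In form, the result resembles Border's description of reduced-form auctions \cite{Border}. We have not found the convexity statement, or the equilibrium for $k\ge2$, in earlier work.

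\subsection{Setting Up the Problem}

There are $n\ge2$ players. Each has a \emph{portfolio} of means $1>\mu_1\ge\dots\ge\mu_k>0$. The number $k$ and the means may depend on the player, and we suppress her index.

\begin{definition}
A \emph{strategy} is a list of distributions $F_1,\dots,F_k$ on $[0,1]$ with means $\mu_1,\dots,\mu_k$. The variables $X_j\sim F_j$ of all players are drawn independently. A player's \emph{score} is $M=\max_jX_j$. The players with the highest score share a prize of $1$ equally.
\end{definition}

A mixed strategy is a lottery over strategies. We identify a distribution with its cdf, write $x\vee y=\max\{x,y\}$, and put $M_j=X_1\vee\dots\vee X_j$, with $M_0=0$. For a bounded function $f$ on $[0,1]$, $\cav f$ is its concave envelope. Thus $\cav f(m)$ is the supremum of $\E f(X)$ over variables on $[0,1]$ with mean $m$.

\begin{definition}
Independent variables $X_1,\dots,X_k$ form a \emph{ladder} if there are $0=\tau_0\le\tau_1\le\dots\le\tau_k\le\infty$ such that $X_j\in\{0\}\cup[\tau_{j-1},\tau_j]$ almost surely for each $j$.
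\end{definition}

\section{The One-Player Problem}

The main result needs no upper bound on the variables. Fix any $\mu_1\ge\dots\ge\mu_k>0$. For $\beta\in[0,\infty)^k$, write
\[
V_j=\sum_{i\le j}\beta_i\mu_i,\qquad L_j(x)=V_{j-1}+\beta_jx,\qquad G_\beta=\min_{1\le j\le k}L_j ,
\]
with $V_0=0$. Then \eqref{star} reads $\E G_\beta(M)\le V_k$.

\begin{theorem}\label{main}
For a distribution $H$ on $[0,\infty)$, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $H$ is the law of the maximum of independent nonnegative variables $X_1,\dots,X_k$ with $\E X_j\le\mu_j$ for all $j$.
\item $\int G_\beta\,dH\le V_k$ for every $\beta\in[0,\infty)^k$.
\item $H$ is the law of the maximum of a ladder $X_1,\dots,X_k$ with $\E X_j\le\mu_j$ for all $j$.
\end{enumerate}
In particular, the distributions satisfying (i) form a convex set.
\end{theorem}

We call these distributions \emph{attainable}. One identity will be used both here and in the game. In a ladder, $M_j=X_j$ if $X_j>0$, and $M_j=M_{j-1}$ otherwise. So if a function $g$ satisfies $g(X_j)=L_j(X_j)$ almost surely on $\{X_j>0\}$, then
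\begin{equation}\label{step}
\E g(M_j)-V_j=\Pr(X_j=0)\big(\E g(M_{j-1})-V_{j-1}\big)+\beta_j(\E X_j-\mu_j).
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}]
Clearly (iii) implies (i).

\medskip\noindent\emph{(i) implies (ii).} Write $G=G_\beta$. This function is nondecreasing, so after adding constants we may assume that $\E X_j=\mu_j$. On $[0,\mu_1]$ we have $G(x)=\beta_1x$, because $L_j\ge\beta_1\mu_1$ for $j\ge2$. Hence, for each $z\ge0$, the map $x\mapsto G(x\vee z)=G(x)\vee G(z)$ is convex on $[0,\mu_1]$. One variable at a time, spread the mass in $(0,\mu_1)$ to the points $0$ and $\mu_1$, preserving the mean. This does not decrease $\E G(M)$. We may therefore assume that every $X_j$ lies in $\{0\}\cup[\mu_1,\infty)$.

Let $T_1,\dots,T_k$ be independent, with $\Pr(T_j\in dx)=x\,F_j(dx)/\mu_j$, where $F_j$ is the law of $X_j$. Then $T_j\ge\mu_1\ge\mu_j$. We can generate $X_j$ by setting it equal to $T_j$ with conditional probability $\mu_j/T_j$, and to $0$ otherwise. Conditioning on the $T_j$, it suffices to treat the case in which they are constants.

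For $v\in\mathbb R$ and $0<p\le\mu_1$, define
\[
\Psi(v)=\sup_{x\ge\mu_1}\frac{G(x)-v}{x},\qquad
S_p(v)=v+p\Psi(v)=\sup_{x\ge\mu_1}\Big\{\Big(1-\frac px\Big)v+\frac pxG(x)\Big\}.
\]
The function $\Psi$ is finite and convex, and $S_p$ is nondecreasing. List the variables so that $T_{\pi(1)}\le\dots\le T_{\pi(k)}$, and let $y_j$ be the expectation of $G$ at the maximum of the first $j$ variables in the list. Then $y_0=0$ and
\[
y_j=\Big(1-\frac{\mu_{\pi(j)}}{T_{\pi(j)}}\Big)y_{j-1}+\frac{\mu_{\pi(j)}}{T_{\pi(j)}}\,G(T_{\pi(j)})\le S_{\mu_{\pi(j)}}(y_{j-1}).
\]
Thus $\E G(M)\le S_{\mu_{\pi(k)}}\circ\dots\circ S_{\mu_{\pi(1)}}(0)$.

The key point is that it is always better to apply the larger step first. If $p\ge q$ and $\psi=\Psi(v)$, then
\[
S_q(S_p(v))-S_p(S_q(v))
=pq\left[\frac{\Psi(v+p\psi)-\Psi(v)}{p}-\frac{\Psi(v+q\psi)-\Psi(v)}{q}\right]\ge0,
\]
because $h\mapsto\Psi(v+h\psi)$ is convex. Since all the maps are nondecreasing, sorting by adjacent exchanges gives
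\[
\E G(M)\le S_{\mu_k}\circ\dots\circ S_{\mu_1}(0).
\]
Finally, $G\le L_j$ gives $\Psi(V_{j-1})\le\beta_j$, so $S_{\mu_j}(V_{j-1})\le V_j$. By induction the right-hand side is at most $V_k$.

\medskip\noindent\emph{(ii) implies (iii).} Taking every $\beta_j=1$ shows that $H$ has a finite mean. Let $Q$ be its quantile function, with $Q(0)=0$, and let $C(p)=\int_0^pQ$. We build the ladder from the top. Put $p_k=1$ and $p_0=0$. For $j=k,\dots,2$, set $p_{j-1}=0$ if $C(p_j)\le\mu_jp_j$. Otherwise choose $p_{j-1}\in(0,p_j)$ with
\[
C(p_j)-C(p_{j-1})=\mu_jp_j .
\]
If $p_j=0$, let $X_j=0$. Otherwise let $X_j=Q(U_j)\mathbf 1\{U_j>p_{j-1}\}$, where the $U_j$ are independent and uniform on $(0,p_j)$. This is a ladder, with $\tau_j=Q(p_j)$ for $j<k$ and $\tau_k=\infty$.

By induction, $M_j$ has the law of $Q(U_j)$ whenever $p_j>0$. Indeed, $M_j=Q(U_j)$ if $U_j>p_{j-1}$. On the complementary event, $M_j=M_{j-1}$ and $U_j$ is uniform on $(0,p_{j-1})$. In particular $M_k\sim H$. By construction $\E X_j\le\mu_j$ for $j\ge2$.

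Suppose that $\E X_1>\mu_1$. Then $p_1>0$, so for every $j\ge2$ we have $\E X_j=\mu_j$ and $\Pr(X_j=0)>0$. Also $\tau_j\ge\E X_1>\mu_j$ for $1\le j<k$. Define
\[
\beta_1=1,\qquad \beta_{j+1}=\beta_j(1-\mu_j/\tau_j)\quad(1\le j<k).
\]
These slopes are positive and decreasing, and $L_j(\tau_j)=L_{j+1}(\tau_j)$. Hence $G_\beta=L_j$ between $\tau_{j-1}$ and $\tau_j$. Apply \eqref{step} with $g=G_\beta$. The difference $\E G_\beta(M_j)-V_j$ is positive for $j=1$, and it is multiplied by a positive number at each later step. At $j=k$ this contradicts (ii).
\end{proof}

We now return to $[0,1]$ and to means less than $1$. Let $\mathcal A$ be the set of attainable distributions on $[0,1]$. Any variables that attain such a distribution lie in $[0,1]$ themselves.

\begin{corollary}\label{pure}
The set $\mathcal A$ is convex and weakly compact, and it contains the score distribution of every mixed strategy. Each member of $\mathcal A$ is weakly first-order stochastically dominated by the score distribution of a pure strategy.
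\end{corollary}

\begin{proof}
The inequalities in (ii) are preserved by mixtures and by weak limits on $[0,1]$. For the last claim, take variables as in (i) and move mass to $1$ until each has mean $\mu_j$.
\end{proof}

So every mixed strategy can be replaced by one pure strategy that does at least as well against all opponents.\footnote{The words ``at most'' are needed for convexity. Let $\mu_1=\mu_2=1/2$, and mix equally between two constants and two variables on $\{0,1\}$. If $F_1F_2$ equals the resulting score distribution $H$, then the two means sum to at most $2\int_0^1(1-\sqrt H)=2-\sqrt{1/8}-\sqrt{5/8}<1$.} We also obtain the best-response value.

\begin{corollary}\label{itercav}
Let $g:[0,1]\to\mathbb R$ be nondecreasing. Put $v_0=g(0)$ and $v_j=\cav(g\vee v_{j-1})(\mu_j)$. Then the supremum of $\E g(M)$ over strategies is $v_k$.
\end{corollary}

\begin{proof}
By Jensen's inequality, $\E g(M_j)\ge\E[g(X_j)\vee\E g(M_{j-1})]$. Choosing the variables in turn shows that the supremum is at least $v_k$.

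Conversely, let $\alpha+\beta_1x$ support the nondecreasing function $\cav g$ at $\mu_1$. For $j\ge2$, put $\beta_j=\sup_{\mu_j\le x\le1}(g(x)-v_{j-1})^+/x$. Since $v_{j-1}\ge v_1\ge g(\mu_j)$, the line $v_{j-1}+\beta_jx$ lies above $g\vee v_{j-1}$ on $[0,1]$. Distributions with mean $\mu_j$ on two points $\{0,x\}$ approach the value of this line at $\mu_j$, so $v_j=v_{j-1}+\beta_j\mu_j$. Thus $v_j=\alpha+V_j$ for $j\ge1$, and $g\le\alpha+G_\beta$. Now apply Theorem \ref{main}.
\end{proof}

The convexity is delicate. The means may differ, but it can fail if the upper bounds differ.

\begin{example}
Let $X\in[0,4]$ and $Y\in[0,5]$ be independent, with $\E X\le1$ and $\E Y\le2$. In one feasible plan, $Y=2$ and $X$ puts weights $\frac34,\frac14$ on $0,4$. In another, $X$ puts weights $\frac12,\frac12$ on $0,2$, and $Y$ puts weights $\frac38,\frac38,\frac14$ on $0,2,5$. Mixing the plans with probabilities $\frac37,\frac47$ gives a maximum with weights $\frac3{28},\frac{18}{28},\frac3{28},\frac4{28}$ on $0,2,4,5$.

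A single plan with this maximum would have $\Pr(Y=5)=\frac17$. Conditional on $Y<5$, the means of $Y$ and $X$ would be at most $\frac32$ and $1$, and the maximum would have weights $\frac18,\frac34,\frac18$ on $0,2,4$. With $\beta=(1,\frac14)$, inequality \eqref{star} would then read $\frac{29}{16}\le\frac{28}{16}$.
\end{example}

\section{The \texorpdfstring{$n$}{n}-Player Game}

In the \emph{reduced game}, each player chooses a score distribution directly from her set $\mathcal A$. Given the choices of her rivals, let $g(x)$ be a player's expected payoff from the score $x$. This function is nondecreasing. By Corollary \ref{pure}, the score distributions of any equilibrium, pure or mixed, form an equilibrium of the reduced game. The next lemma gives the converse, together with the usual supporting-line condition for each variable.

\begin{lemma}\label{lines}
Fix an equilibrium of the reduced game and a player. Let $X_1,\dots,X_k$ be any independent nonnegative variables with $\E X_j\le\mu_j$ whose maximum has her equilibrium distribution. Put $\varphi_j(x)=\E g(x\vee\max_{i\ne j}X_i)$. Then for each $j$, $\E X_j=\mu_j$, and there is a strictly increasing affine function $A_j\ge\varphi_j$ on $[0,1]$ with $A_j(X_j)=\varphi_j(X_j)$ almost surely.

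In particular, every equilibrium of the reduced game comes from a pure equilibrium of the original game.
\end{lemma}

\begin{proof}
Let $A_j$ support $\cav\varphi_j$ at $\mu_j$. It is nondecreasing because $\varphi_j$ is. The player cannot gain by changing $X_j$ alone, so
\[
A_j(\mu_j)\le\E\varphi_j(X_j)\le\E A_j(X_j)=A_j(\E X_j)\le A_j(\mu_j).
\]
Equality holds throughout, and it remains to show that $A_j$ is not constant. If it were, then $\E g(M)=A_j(1)\ge g(1)$, so $g(M)=g(1)$ almost surely. Since $\Pr(M<1)\ge\prod_i(1-\mu_i)>0$, we would have $g(x)=g(1)$ for some $x<1$. Then no rival has mass on $1$, so $g(1)=1$ and the player's payoff is $1$. This is impossible, since any rival can earn a positive payoff by putting mass on $1$.
\end{proof}

\subsection{Identical Portfolios}

Suppose that all players have the same portfolio, and put $t_j=n(\mu_1+\dots+\mu_j)$, with $t_0=0$. For $0\le t<s$, let $R_{t,s}$ be the distribution on $\{0\}\cup[t,s]$ with
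\[
R_{t,s}(x)=\left(\frac{(n-1)x+t}{(n-1)s+t}\right)^{1/(n-1)}\qquad\text{for }x\in[t,s],
\]
whose mass on $0$ is $R_{t,s}(t)$. On $[t,s]$, an antiderivative of $R_{t,s}$ is $((n-1)x+t)R_{t,s}(x)/n$. It follows that the mean of $R_{t,s}$ is $(s-t)/n$.

Our candidate strategies have one parameter, $s\in(0,\min\{1,t_k\}]$. Given $s$, define $\ell$ by $t_{\ell-1}<s\le t_\ell$, and put
\[
m=\frac{s-t_{\ell-1}}n,\qquad a=\frac{\mu_\ell-m}{1-m},\qquad b=\frac1{1-m}\prod_{j\ge\ell}(1-\mu_j).
\]
The strategy $\sigma_s$ is the following ladder:
\begin{itemize}
\item for $j<\ell$, $X_j$ has distribution $R_{t_{j-1},t_j}$;
\item $X_\ell$ equals $1$ with probability $a$, and otherwise has distribution $R_{t_{\ell-1},s}$;
\item for $j>\ell$, $X_j$ equals $1$ with probability $\mu_j$, and otherwise equals $0$.
\end{itemize}
Each $X_j$ has mean $\mu_j$, and $b=\Pr(M<1)$. Against rivals who use $\sigma_s$, a score of $1$ earns
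\[
w(b)=\int_0^1\big(b+(1-b)y\big)^{n-1}dy=\frac{1+b+\dots+b^{n-1}}n .
\]
Finally, put
\[
D(s)=b^{n-1}\frac{n-1+t_{\ell-1}}{(n-1)s+t_{\ell-1}}-w(b).
\]

\begin{lemma}\label{cut}
Exactly one $s\in(0,\min\{1,t_k\}]$ satisfies both of the following conditions:
\begin{enumerate}[label=(\alph*)]
\item $D(s)\ge0$, with equality if $a>0$;
\item $(1-s)b^{n-1}/n+s\,w(b)\ge b^{n-1}$ if $a=0$ and $\ell<k$.
\end{enumerate}
It is $s^*=\max\{s:D(s)\ge0\}$. If $t_k\le1$, then $s^*=t_k$. Otherwise $s^*<1$ and $b<1$.
\end{lemma}

\begin{proof}
The function $D$ is strictly decreasing. The details are in Appendix \ref{acut}.
\end{proof}

\begin{theorem}\label{sym}
If all players have the same portfolio, it is a Nash equilibrium for each to play $\sigma_{s^*}$. Every symmetric equilibrium, pure or mixed, has the score distribution of $\sigma_{s^*}$. If $n=2$, both players have this score distribution in every equilibrium.
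\end{theorem}

\begin{proof}
We begin with the equilibrium property. Let $s=s^*$, and let $H$ be the score distribution of $\sigma_s$. It has no atom in $[0,1)$, so $g=H^{n-1}$ there, and $g(1)=w(b)$. We shall find $\beta\ge0$ with $g\le G_\beta$ on $[0,1]$ and $\int g\,dH=V_k$. Theorem \ref{main} then rules out every deviation, including those that change several variables at once.

For $j\le\ell$, let $I_j=(t_{j-1},\min\{t_j,s\})$. On $I_j$, $H$ is a positive multiple of $F_j$. So $g$ agrees there with an affine function $L_j$ that is a positive multiple of $(n-1)x+t_{j-1}$. Call its slope $\beta_j$. This form gives
\[
L_j(\mu_j)=L_j(t_j)/n,\qquad L_j(0)=L_j(t_{j-1})/n .
\]
For $j<\ell$, the lines $L_j$ and $L_{j+1}$ meet at $t_j$, so $L_{j+1}(0)=L_j(\mu_j)$. Since $L_1(0)=0$, we get $L_j(x)=V_{j-1}+\beta_jx$, in agreement with our earlier notation.

The intercepts of these lines increase, so their slopes decrease. Hence $\min_{j\le\ell}L_j$ equals $g$ on $[0,s)$ and equals $L_\ell$ on $[s,1]$. On $[s,1)$, $g$ has the constant value $L_\ell(s)=b^{n-1}$, and $L_\ell(1)-g(1)=D(s)$. By (a), therefore, $g\le L_j$ on $[0,1]$ for all $j\le\ell$, with equality at the nonzero values of $X_j$. By \eqref{step}, $\E g(M_j)=V_j$ for $j\le\ell$.

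For $j=\ell+1,\dots,k$ in turn, put $\beta_j=w(b)-V_{j-1}$. This is nonnegative because $V_{j-1}=\E g(M_{j-1})\le g(1)$. It makes $L_j(1)=g(1)$, so \eqref{step} again gives $\E g(M_j)=V_j$. In particular $\int g\,dH=V_k$.

The lines with $j>\ell$ agree at $1$ and have nondecreasing intercepts. So if $\ell<k$, we need only check that $g\le L_{\ell+1}$. Since $L_{\ell+1}(0)\ge L_\ell(0)$ and $g$ is constant on $[s,1)$, it is enough that $L_{\ell+1}(s)\ge L_\ell(s)$. If $a>0$, this holds because the two lines agree at $1$. If $a=0$, then $s=t_\ell$ and $V_\ell=L_\ell(\mu_\ell)=b^{n-1}/n$, so the required inequality is (b). Thus $\sigma_{s^*}$ is a best response to itself.

\medskip
We turn to uniqueness. Let $H$ be a symmetric equilibrium of the reduced game. By Theorem \ref{main}, it is generated by a ladder $X_1,\dots,X_k$ with thresholds $\tau_j$. Take $\varphi_j$ and $A_j$ from Lemma \ref{lines}.

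\emph{There is no atom in $[0,1)$.} If $H$ had an atom at $x<1$, then $g(x+)>g(x)$. Some $X_j$ would have an atom at $x$, and the other variables would all be at most $x$ with positive probability. Then $\varphi_j(x+)>\varphi_j(x)=A_j(x)$, contradicting $\varphi_j\le A_j$. So $g=H^{n-1}$ on $[0,1)$, and each $\varphi_j$ is continuous there. In particular, $\varphi_j=A_j$ on the part of the support of $X_j$ that lies in $[0,1)$.

\emph{There is no gap below a support point in $(0,1)$.} Suppose that $y\in(0,1)$ is in the support of $H$ and that $H$ is constant on $[x,y]$, with $x<y$. Then $y$ is in the support of some $X_j$, and $A_j(y)=\varphi_j(y)=\varphi_j(x)\le A_j(x)$. This is impossible. Since $H(1-)>0$, there is $s\in(0,1]$ such that $H$ is strictly increasing on $[0,s)$ and constant on $[s,1)$. As $H$ is positive on $(0,1)$, no $X_j$ has an atom in $(0,1)$ or mass in $(s,1)$.

\emph{The distributions are those of $\sigma_s$.} Let $\ell$ be the last index for which $X_\ell$ has mass in $(0,1)$. The later variables lie in $\{0,1\}$. Since all the means are positive, $0=\tau_0<\dots<\tau_{\ell-1}<s$. Fix $j\le\ell$ and write $\tau=\tau_{j-1}$. On the interval $J=(\tau,\min\{\tau_j,s\})$ only $X_j$ has mass. So $F_j$ is proportional to $H$ on $J$, and $\varphi_j=A_j$ on $J$.

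The point $0$ is also in the support of $X_j$. For $j=1$ it is an endpoint of $J$, and for $j\ge2$ we have $F_j(0)=F_j(\tau)\ge H(\tau)>0$. So $\varphi_j(0)=A_j(0)$.

Let $\pi_j>0$ be the probability that all variables after $X_j$ vanish. For some constant $\kappa_j$,
\begin{equation}\label{phi}
\varphi_j(x)=\kappa_j+\pi_jg(x)\quad(x\in J),\qquad \varphi_j(0)=\kappa_j+\pi_j\E g(M_{j-1}).
\end{equation}
For $j\ge2$, $M_{j-1}$ has cdf $H/H(\tau)$ on $[0,\tau]$, so $\E g(M_{j-1})=g(\tau)/n$. For $j=1$, both sides of this equation are zero. Thus $g$ agrees on $J$ with an affine function whose value is $g(\tau)/n$ at $0$ and $g(\tau)$ at $\tau$. Such a function is a multiple of $(n-1)x+\tau$.

It follows that $F_j=R_{\tau_{j-1},\tau_j}$ for $j<\ell$, and the mean constraints give $\tau_j=t_j$. Likewise $F_\ell$ is a mixture of $R_{t_{\ell-1},s}$ and a point mass on $1$. Its mean constraint gives $s\le t_\ell$ and the stated value of $a$. So the ladder is $\sigma_s$.

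\emph{The parameter is $s^*$.} For $j=\ell$, the first formula in \eqref{phi} also holds at $x=1$. Hence $A_\ell(1)-\varphi_\ell(1)=\pi_\ell D(s)$, which gives (a). Suppose that $a=0$ and $\ell<k$. Then $b<1$ and $w(b)>b^{n-1}$, so (a) forces $s<1$. Up to a common increasing affine transformation, the values of $\varphi_{\ell+1}$ at $0$, $s$ and $1$ are $b^{n-1}/n$, $b^{n-1}$ and $w(b)$. The line $A_{\ell+1}$ touches $\varphi_{\ell+1}$ at $0$ and $1$, which gives (b). By Lemma \ref{cut}, $s=s^*$.

Finally, let $n=2$. If $(H_1,H_2)$ is an equilibrium of the reduced game, so is $(H_2,H_1)$. Equilibria of two-player constant-sum games are interchangeable, so $(H_1,H_1)$ and $(H_2,H_2)$ are equilibria too.
\end{proof}

For $k=1$ and $\mu_1>1/n$, the equation $D(s)=0$ becomes $a=\mu_1(1-(1-a)^n)$, which is the equation in \cite{HW}. The next result shows that equilibrium forces the ladder structure on the individual variables.

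\begin{proposition}\label{rigid}
Consider any pure strategy with the score distribution of $\sigma_{s^*}$. After relabeling variables with equal means, $F_j=R_{t_{j-1},t_j}$ for $j<\ell$, and all but one of the remaining variables lie in $\{0,1\}$. If $t_k\le1$, the strategy is $\sigma_{s^*}$, up to this relabeling.
\end{proposition}

\begin{proof}
Each $F_i$ is positive and continuous on $(0,1)$, since the product $H$ is. Fix $j\le\ell$, and let $X_i$ have mass in $I_j$. On $I_j$ we have $\varphi_i'=\beta_j\prod_{h\ne i}F_h$. So $\varphi_i-A_i$ is convex and nonpositive on this open interval, and it vanishes at some point of it. It therefore vanishes throughout. Hence $\prod_{h\ne i}F_h$ is constant on $I_j$, and $X_i$ is the only variable with mass there.

If $j<\ell$, it follows that $F_i\le R_{t_{j-1},t_j}$ everywhere. Thus $\mu_i\ge\mu_j$, with equality only if the two distributions coincide. For $j=1$ equality is forced, so that variable has no mass in a later interval. Remove it and repeat for $j=2,\dots,\ell-1$. Of the variables that remain, only one has mass in $I_\ell$, and the others have no mass in $(0,1)$. If $t_k\le1$, then $\ell=k$, and $F_k$ is determined by $H=\prod_jF_j$.
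\end{proof}

\begin{example}
Let $n=2$, and let every mean be $\mu\le1/(2k)$. In equilibrium, $X_j$ is uniform on $[(2j-2)\mu,2j\mu]$ with probability $1/(2j-1)$, and is zero otherwise. The first variable has the familiar uniform distribution of the one-variable game. Each additional variable is stacked above the previous ones and leaves them unchanged.
\end{example}

\subsection{Mergers}

Fix $N$ variables, all with mean $\mu$, and divide them equally among $n\ge2$ players, so that $k=N/n$. Let $W_n$ be the expected highest realization in the symmetric equilibrium. This is the customer's payoff. The case $n=N$ is the game in \cite{HW}.

\begin{theorem}\label{merge}
Let $2\le n<n'$ be divisors of $N$. If $\mu\le1/N$, then $W_n>W_{n'}$. If $\mu$ is sufficiently close to $1$, then $W_n<W_{n'}$.
\end{theorem}

\begin{proof}
First let $\mu\le1/N$, and put $u=1/n$. For $j\ge2$, define
\[
\lambda_j=\frac{2j-u}{2j-2-u}\left(\frac{j-1}{j-u}\right)^{1/(1-u)},\qquad
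c_j=(\lambda_j-1)\frac{(j-1)(j-u)}{u(2-u)}.
\]
Direct integration (Appendix \ref{aW}) gives
\begin{equation}\label{W}
W_n=\mu\,\frac{N^2+\Gamma_k}{2N-1},\qquad\text{where }\Gamma_1=0\text{ and }\Gamma_j=\lambda_j\Gamma_{j-1}+c_j .
\end{equation}
In Appendix \ref{amono} we show that $\lambda_j>1$, and that $\lambda_j$ and $c_j$ are increasing in $u\in(0,1/2]$. So $\Gamma_k$ is strictly increasing in $k$ and nondecreasing in $u$. Lowering $n$ raises both $k$ and $u$, which proves the first claim.

Now let $\varepsilon=1-\mu$ tend to $0$. Once $\mu>1/n$, we have $\ell=1$ and $a>0$. Therefore
\[
b=\frac{\varepsilon^k}{1-s/n},\qquad s=\frac{b^{n-1}}{w(b)}.
\]
Since $b\le2\varepsilon^k$, both $b$ and $s$ tend to zero, and $s\sim n\varepsilon^{N-k}$. Conditional on no draw being $1$, the highest draw has cdf $(x/s)^{n/(n-1)}$ and mean $ns/(2n-1)$. Hence
\[
1-W_n=b^n\Big(1-\frac{ns}{2n-1}\Big)=\varepsilon^N+\Big(\frac{n(n-1)}{2n-1}+o(1)\Big)\varepsilon^{2N-k}.
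\]
The second term is of larger order when $k$ is larger.
\end{proof}

The gain at low means is modest. With $N=4$ and $\mu\le1/4$, we have $W_4=16\mu/7$ and $W_2=62\mu/27$.

\subsection{Arbitrary Portfolios}

\begin{theorem}\label{exist}
For any $n\ge2$ and any portfolios of means in $(0,1)$, the game has a Nash equilibrium in pure strategies. In particular, for $n=2$ the game has a value in pure strategies, and allowing mixed strategies does not change it.
\end{theorem}

\begin{proof}
We use the following consequence of Reny \cite[Corollary 3.3]{Reny}. Suppose that the strategy sets are nonempty compact convex subsets of Hausdorff topological vector spaces. Suppose that the payoffs are bounded, are quasiconcave in each player's own strategy, and have a constant sum. Then a pure equilibrium exists if the game is \emph{payoff secure}. This means that at each profile, and for each $\epsilon>0$, each player has a strategy that earns at least her payoff at that profile minus $\epsilon$, throughout some neighborhood of her rivals' strategies.

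Payoffs in the reduced game are affine in each player's distribution. By Corollary \ref{pure}, only payoff security needs to be checked. Fix a profile and a player, and write $H_i$ for the distributions of her rivals. Put
\[
g^-(x)=\prod_iH_i(x-)\quad(x<1),\qquad
g^-(1)=g(1)=\int_0^1\prod_i\big(y+(1-y)H_i(1-)\big)\,dy .
\]
Then $g^-\le g$. For fixed $x$, $g^-(x)$ is weakly lower semicontinuous in the rivals' distributions, because $[0,x)$ is open in $[0,1]$. By Fatou's lemma, so is the integral of $g^-$ against any fixed distribution.

Let $X_1,\dots,X_k$ generate the player's distribution. Independently for each $j$, replace $X_j$ by $\delta+(1-\delta)X_j$ with probability $1-\eta$, and by $0$ with probability $\eta$. Given $\eta>0$, the means remain at most $\mu_j$ if $\delta>0$ is small. We have $g^-(\delta+(1-\delta)x)\ge g(x)$ for every $x\in[0,1]$. So at the given profile, the expectation of $g^-$ at the new score is at least $(1-\eta)^k\E g(M)$. Taking $\eta$ small and using lower semicontinuity proves payoff security.

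The reduced game therefore has an equilibrium, and Lemma \ref{lines} turns it into a pure equilibrium of the original game.
\end{proof}

\section{Brief Discussion}

With one variable, the equilibrium of \cite{HW} makes each player's payoff linear in her score over the continuous part of the support. With several variables it is piecewise linear and concave there, with one piece for each interval of the ladder. A variable high on the ladder has the lower ones to fall back on, so it gives up less by drawing zero, and a smaller slope keeps it indifferent. The variable with the largest mean is the best fallback. In the persuasion reading, $\sigma_{s^*}$ gives the most promising product the lowest range of positive posteriors, and reserves full disclosure for the least promising products.

We have not determined whether identical portfolios admit equilibria with different score distributions when $n\ge3$. For unequal portfolios we have proved existence only. The formulas for $t_k>1$, and hence the second part of Theorem \ref{merge}, use the rule that ties are split among players rather than among variables. When $t_k\le1$ the equilibrium score has no atoms, so $\sigma_{s^*}$ is an equilibrium under any tie-breaking rule. Theorem \ref{main} does not involve the rules of the game at all. It applies whenever a decision maker cares only about the best of several independent nonnegative draws with bounded means.

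\appendix
\section{Appendix}

\subsection{Lemma \ref{cut} Proof}\label{acut}

The number $b$ is continuous and strictly increasing in $s$, and it equals $1$ only at $s=t_k$. So $w(b)$ is strictly increasing in $s$. On an interval where $\ell$ is constant, write $t=t_{\ell-1}$. The first term of $D$ is a positive constant divided by $(1-m)^{n-1}(t+(n-1)m)$. The logarithmic derivative of that term with respect to $m$ is
\[
\frac{n-1}{1-m}-\frac{n-1}{t+(n-1)m}.
\]
This is nonpositive, because $t+nm=s\le1$. At a point $s=t_\ell<\min\{1,t_k\}$, the function $D$ is left-continuous, and
\begin{equation}\label{jump}
D(s+)=b^{n-1}\frac{n-1+s}{ns}-w(b)\le D(s),
\end{equation}
since $(n-1+t)/((n-1)s+t)$ is nonincreasing in $t$ for $s\le1$. Thus $D$ is strictly decreasing and left-continuous. Also $D(0+)=\infty$, so $s^*$ exists. If $t_k\le1$, then $b=w(b)=1$ at $s=t_k$. In that case $D(t_k)\ge0$ and $s^*=t_k$.

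If $s<t_k$, then $b<1$ and $w(b)>b^{n-1}$, so $D(s)\ge0$ forces $s<1$. At such a point, if $a>0$ then $D$ is continuous. If $a=0$, then by \eqref{jump} condition (b) is equivalent to $D(s+)\le0$. So for $s<t_k$, conditions (a) and (b) together say that $s<1$ and $D(s)\ge0\ge D(s+)$. For $s=t_k$ they say that $D(s)\ge0$. Since $D$ is strictly decreasing, they hold exactly at $s^*$. \qed

\subsection{Equation (\ref{W}) Derivation}\label{aW}

Measure quality in units of $\mu$, so that $t_j=nj$. The highest draw has cdf $K=H^n$. Put
\[
e_j=\frac1{K(t_j)}\int_0^{t_j}K(x)\,dx,
\]
so that $W_n=\mu(N-e_k)$. Define $\Gamma_j$ by $(2t_j-1)e_j=t_j(t_j-1)-\Gamma_j$. This gives the first formula in \eqref{W}. Since $e_1=n(n-1)/(2n-1)$, we have $\Gamma_1=0$.

Fix $j\ge2$, and write $p=t_{j-1}$ and $q=t_j=p+n$. On $[p,q]$, $K$ is proportional to $((n-1)x+p)^{n/(n-1)}$, and it has the antiderivative $((n-1)x+p)K(x)/(2n-1)$. Hence
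\[
e_j=\rho\,e_{j-1}+\frac n{2n-1}(q-1-\rho p),\qquad
\rho=\frac{K(p)}{K(q)}=\Big(\frac p{q-1}\Big)^{n/(n-1)} .
\]
Note that $\lambda_j=\rho\,(2q-1)/(2p-1)$. Multiplying the recursion by $2q-1$ and substituting gives
\begin{align*}
\Gamma_j&=\lambda_j\Gamma_{j-1}+(q-1)\Big[q-\frac{n(2q-1)}{2n-1}\Big]+\lambda_jp\Big[\frac{n(2p-1)}{2n-1}-(p-1)\Big]\\
&=\lambda_j\Gamma_{j-1}+(\lambda_j-1)\frac{p(q-1)}{2n-1}.
\end{align*}
The last term is $c_j$. \qed

\subsection{Monotonicity of \texorpdfstring{$\lambda_j$ and $c_j$}{the Coefficients}}\label{amono}

Fix $j\ge2$, and let $z=j-(1+u)/2\ge5/4$. Then
\[
\log\lambda_j=\log\frac{z+1/2}{z-1/2}-\frac1{1-u}\log\frac{z+(1-u)/2}{z-(1-u)/2}
=\sum_{i\ge1}\frac{1-(1-u)^{2i}}{(2i+1)4^iz^{2i+1}} .
\]
Every term is positive and increasing in $u$. So $\lambda_j>1$, and $\lambda_j$ is increasing. Dividing the series by $u(2-u)=1-(1-u)^2$, we obtain
\[
c_j=(j-1)\,\frac{\lambda_j-1}{\log\lambda_j}\sum_{i\ge1}\frac{P_iB_i}{(2i+1)4^i},
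\qquad P_i=\sum_{h=0}^{i-1}(1-u)^{2h},\quad B_i=\frac{j-u}{z^{2i+1}} .
\]
The ratio $(\lambda-1)/\log\lambda$ increases with $\lambda$, so it suffices to show that the sum increases with $u$. We have $P_1=1$ and $P_i'\ge-i(i-1)$. Since $j-u\ge z$,
\[
\frac{B_i'}{B_i}=\frac{2i+1}{2z}-\frac1{j-u}\ge\frac{2i-1}{2z}>0 .
\]
Put $y=1/(4z^2)\le4/25$. Using $B_i=B_1z^{2-2i}$ and $i/(2i+1)\le1/2$, the derivative of the sum is at least
\[
\frac{B_1}{z}\Big[\frac1{24}-\frac{z^3}2\sum_{i\ge2}(i-1)y^i\Big]
=\frac{B_1}{z}\Big[\frac1{24}-\frac1{32z(1-y)^2}\Big].
\]
This is positive, because $32z(1-y)^2\ge40\,(21/25)^2>28$. \qed

\end{document}
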